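# How Much Memory Does a Recurrent Input Generator Need to Approach Water-Filling Capacity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural capacity estimation maximizes the directed information rate over inputs produced by a recurrent generator, and its consistency theory lets the generator grow without bound. We quantify the loss caused by a finite generator. We consider stationary generators on scalar Gaussian channels without feedback, where the noise spectrum is rational and positive and water-filling leaves part of the band empty, with $m$ simple band edges. The best generator with $M$ states falls short of capacity by $M^{-\Theta(1)}$. The best generator that is affine in a $k$-dimensional real state falls short by $\Theta\big(\sqrt k\,e^{-2\pi\sqrt{k/m}}\big)$. Finally, every fixed architecture built from standard gates, including the LSTM, stays a positive distance below capacity, uniformly over all real weights. The first two results have matching lower bounds and constructions. The third is a doubly exponential lower bound, which we do not claim is tight.

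## 1 Introduction

The capacity of a channel with memory is a maximized directed information (DI) rate, and the maximum is rarely available in closed form. Tsur, Aharoni, Goldfeld and Permuter [1] compute it with two learned components. A recurrent generator, the neural distribution transformer (NDT), turns i.i.d. noise into channel inputs. A DI neural estimator (DINE) then scores these inputs; see [2] for a survey. The consistency theorem in [1] takes a supremum over generators of every size. An implementation fixes the size, so even exact estimation and exact optimization return only the best rate that this size allows. This paper determines how that rate approaches capacity on a family of channels that includes the feedforward moving-average benchmark of [1] at low power.

### 1.1 Finite-Memory Inputs and Channel Capacity

Markov inputs of growing order approach the capacity of finite-state intersymbol interference channels [3]. On the memoryless Gaussian channel, the loss from a finite constellation is exponentially small in the number of points [4]. With feedback, Gaussian state-space channels have a finite-dimensional capacity characterization [5]. On this basis, [1] remarks that a recursive-state input can be optimal for such channels. These results give no lower bound on the memory of a generator.

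Three other lines of work are close to ours. Borichev, Sodin and Weiss [6], building on Szegő and Helson, show that a finite-valued stationary process with a spectral gap is periodic. Root-exponential rates are classical in the rational approximation of $|x|$ and $x^\alpha$ [7–9]. In sequence modeling, memory bounds have recently been obtained for linear forecasting of long-memory processes [10] and for generating finite-alphabet sources [11]. Our generator is not required to imitate a given process. It may have any law and any alphabet, and only its information rate is measured.

### 1.2 Contributions

We treat stationary generators, without feedback, on scalar channels with positive rational noise spectrum. We assume that water-filling leaves a band empty and has $m$ simple band edges (Assumption 1). We prove three results on reaching a rate within $\epsilon$ of capacity.

1. For arbitrary update rules, $\Theta(\log(1/\epsilon))$ bits of state are necessary and sufficient. A corresponding law holds for real states of bounded sensitivity.
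2. For updates that are affine in the state, the smallest sufficient dimension is $(1+o(1))\frac{m}{4\pi^2}\log^2(1/\epsilon)$. We determine the optimal gap up to a constant factor.
3. A network with $k$ state variables and $K$ standard nonlinear gates has gap at least $\exp(-\exp(Ck^2(K+1)^2))$. This needs no bound on weights, precision or sensitivity.

To our knowledge, these are the first converse bounds on generator size for this problem.

The proofs use several known tools: the polynomial predictor of [6], Newman's integral inequality [7], Ganelius' lemma [8, 12], superposition soft covering [13, 14], and Khovanskii's bounds [15], which were brought to neural networks in [16]. The main new construction is a multiscale tree code whose total memory is logarithmic in its longest time scale.

### 1.3 Organization

Section 2 defines the channel and the generator classes, and Section 3 states the theorems. Section 4 describes near-optimal inputs. Section 5 constructs the finite-state generator, and Section 6 lists open questions. Theorems are proved in Section 7 and lemmas in Section 8.

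## 2 Background and Preliminaries

### 2.1 Notation

Logarithms are natural, $a_\pm=\max(\pm a,0)$, and $X^n=(X_1,\dots,X_n)$. Processes are written $\mathbb X,\mathbb Y$. We use $\mathsf H$, $\mathsf h$, $\mathsf D_{\mathsf{KL}}$ and $\mathsf W_2$ for entropy, differential entropy, relative entropy and the 2-Wasserstein distance. The differential entropy rate of $\mathbb Y$ is $\mathsf h(\mathbb Y)$.

Let $d\lambda=d\theta/2\pi$ on the unit circle. Spectral densities are taken with respect to $\lambda$ and viewed as functions of $x=\cos\theta$. The $n\times n$ Toeplitz matrix with symbol $a$ is $\mathrm T_n(a)$. A rational function has degree at most $k$ if its numerator and denominator do.

Positive constants $c,C$ depend only on the channel and the power constraint, and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.2 The Channel and Its Capacity

The channel is $Y_t=X_t+Z_t$, with $\mathbb E X_t^2\le P$. The noise is stationary, centered, Gaussian and independent of the input. Its spectral density $N$ is rational, with $0<N_{\min}\le N\le N_{\max}<\infty$ on $[-1,1]$. The water level $\nu$ and the capacity are given by

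$$
g:=\nu-N,\qquad \int g_+\,d\lambda=P,\qquad q:=\max(\nu,N),\qquad \mathsf C_{\mathsf{FF}}=\frac12\int\log\frac qN\,d\lambda .
$$

**Assumption 1 (Empty band).** The function $g$ has exactly $m\ge1$ zeros in $[-1,1]$. They are simple and lie in $(-1,1)$.

For nonconstant $N$, this holds for all but finitely many $P$ in $(0,P_0)$, where $P_0=\max N-\int N\,d\lambda$. For MA(1) noise with unit innovation variance and coefficient $0<|\alpha|<1$, it holds with $m=1$ for every $0<P<2|\alpha|$.

Under Assumption 1 we can write $g=w\varphi$. Here $w$ is rational and positive on $[-1,1]$, and $\varphi$ is a polynomial of degree $m$ with $\max_{[-1,1]}|\varphi|=1$. Since the zeros are simple and interior,

$$
\lambda\{|\varphi|\le\delta\}\le C\delta,\qquad \delta>0. \tag{1}
$$

Without feedback, DI equals mutual information. For a stationary input we define the *gap*

$$
\Delta:=\mathsf C_{\mathsf{FF}}-\mathsf I(\mathbb X\to\mathbb Y),\qquad \mathsf I(\mathbb X\to\mathbb Y)=\mathsf h(\mathbb Y)-\frac12\int\log(2\pi eN)\,d\lambda .
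$$

### 2.3 Recurrent Generators

**Definition 1 (Generator).** A generator is a measurable recursion

$$
S_t=f_{\mathsf s}(S_{t-1},U_t),\qquad X_t=f_{\mathsf x}(S_{t-1},U_t),\qquad t\in\mathbb Z .
$$

We require that $(S_t,U_t)_t$ be stationary, that $U_t$ be independent of $(S_i,U_i)_{i<t}$, and that $\mathbb EX_t^2\le P$. The noise $U_t$ may have any law and any dimension.

Let $\bar x_t(s)$ be the mean of $X_t$ when the recursion is started at $S_0=s$.

**Definition 2 (Generator classes).** Each quantity below is the infimum of $\Delta$ over the stated class.

- $\Delta_{\mathsf{fs}}(M)$: the state takes at most $M$ values. The alphabet of $X_t$ is unrestricted.
- $\Delta_{\mathsf{lip}}(k,\Lambda)$: the state space is a subset of $[-1,1]^k$, and on it every $\bar x_t$, $t\ge1$, is $\Lambda$-Lipschitz for the supremum norm. We call $\Lambda$ the *sensitivity*.
- $\Delta_{\mathsf{aff}}(k)$: the state is a square-integrable vector in $\mathbb R^k$, and $f_{\mathsf s},f_{\mathsf x}$ are affine in it. Their coefficients are arbitrary square-integrable functions of $U_t$.
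- $\Delta_{\mathsf{net}}(k,K)$: the state lies in $\mathbb R^k$. For each $u$, the map $s\mapsto(f_{\mathsf s}(s,u),f_{\mathsf x}(s,u))$ is a feedforward circuit of affine maps and at most $K$ nonlinear gates. A gate is a product of two reals, an exponential, a sigmoid, a $\tanh$, a ReLU or a unit step. The wiring and the real weights may depend on $u$.

The affine class contains ARMA inputs, linear recurrent networks, and single-layer selective state-space models with a readout affine in the state. The last class contains the LSTM-based NDT of [1], when its previous output is included in the state and its power normalization is a fixed scalar.

## 3 Main Results

Assumption 1 is in force in all theorems and lemmas.

### 3.1 Arbitrary Update Rules

**Theorem 1 (Finite memory).**

1. For all sufficiently large $M$,
$$M^{-C}\le\Delta_{\mathsf{fs}}(M)\le M^{-c}.$$
2. For all $k\ge1$ and $\Lambda\ge2$, we have $\Delta_{\mathsf{lip}}(k,\Lambda)\ge\Lambda^{-Ck}$. There is a constant $\Lambda_0$ such that $\Delta_{\mathsf{lip}}(k,\Lambda)\le\Lambda^{-ck}$ whenever $\Lambda\ge\max(k,\Lambda_0)$.

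Both upper bounds are achieved by ergodic generators with finitely many states.

In particular, a generator that stores $k$ numbers of $b$ bits each loses at least $e^{-Ckb}$, however much computation it performs per step.

### 3.2 Affine Update Rules

**Theorem 2 (Exact order).** For all $k\ge1$,

$$
\Delta_{\mathsf{aff}}(k)\asymp\sqrt k\,\exp\!\big(-2\pi\sqrt{k/m}\big).
$$

The upper bound is achieved by a stable Gaussian ARMA input.

**Remark 1 (Value of nonlinearity).** Gap $\epsilon$ requires affine dimension of order $\log^2(1/\epsilon)$. By Theorem 1, nonlinear updates with sensitivity $\Lambda=k$ need dimension only of order $\log(1/\epsilon)/\log\log(1/\epsilon)$. This is a separation in state dimension. Our nonlinear generator uses a fixed table of size polynomial in $1/\epsilon$.

### 3.3 Fixed Architectures with Unrestricted Weights

Theorem 1 leaves open whether a fixed network could approach capacity by using large weights or chaotic dynamics to store more information in each real number. It cannot.

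**Theorem 3 (Uniform gap).** For all $k\ge1$ and $K\ge0$,

$$
\Delta_{\mathsf{net}}(k,K)\ge\exp\!\big(-\exp(Ck^2(K+1)^2)\big).
$$

Thus an NDT of fixed depth and width $d$ loses at least $\exp(-\exp(O(d^4)))$. On these channels, the supremum over all sizes in [1] cannot be replaced by any one size.

**Remark 2 (Role of the empty band).** If $P\ge P_0$, the water-filling spectrum $g$ is rational. A finite ARMA input then has gap zero, so Theorems 2 and 3 fail without an empty band.

## 4 Structure of Near-Optimal Inputs

Let $\mu$ be the spectral measure of a stationary input with power at most $P$, so that $\mathbb E[X_0X_t]=\int e^{it\theta}d\mu$. Set $\psi(u)=u-1-\log u$.

**Lemma 1 (Spectral form of the gap).**

1. If $p$ is the density of the absolutely continuous part of $\mu$, then
$$
\Delta\ge\frac12\int\psi\Big(\frac{p+N}{q}\Big)d\lambda+\frac12\int\frac{g_-}{\nu q}\,d\mu. \tag{2}
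$$
2. Let $p\ge0$ be continuous, and suppose that $\mathcal L(p):=\int[(p-g_+)^2+g_-p]\,d\lambda\le P^2/4$. Then the centered Gaussian input of power $P$ with density proportional to $p$ has $\Delta\le C\mathcal L(p)$.

Small spectral errors therefore cost quadratically in the occupied band and linearly in the empty band. This asymmetry determines the constant $2\pi$ in Theorem 2.

Let $\mathbb X^\star$ be the centered Gaussian input with density $g_+$, and let $\mathbb Y^\star$ be its output.

**Lemma 2 (Output law).** For all $n$, we have $\mathsf W_2^2(Y^n,Y^{\star n})\le Cn\Delta$.

**Lemma 3 (The state predicts the future).** For every generator and all $n\ge1$,

$$
\sum_{t=1}^n\mathbb E\operatorname{Var}(X_t\mid S_0)\le e^{Cn}\Delta^{c}.
$$

A good generator has thus almost fixed its next $c\log(1/\Delta)$ outputs. Those outputs carry information at a positive rate, and that information must already be in the state.

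## 5 A Finite-State Generator

Fix a large integer $J$. We construct a generator with $e^{O(J)}$ states and gap $O(2^{-J/2})$. Frequencies at distance $2^{-j}$ from a band edge need waveforms of length about $J2^j$, but they carry power only about $4^{-j}$. Long waveforms therefore have little energy and can be drawn from small codebooks.

### 5.1 Splitting the Spectrum

**Lemma 4 (Dyadic decomposition).** There are an integer constant $A$ and polynomials $p_0,\dots,p_J$, nonnegative on $[-1,1]$, such that $\deg p_j\le T_j:=AJ2^j$ and, with $p=\sum_jp_j$,

$$
\int p_j\,d\lambda\le C4^{-j},\qquad p\le C,\qquad \int|p-g_+|\,d\lambda\le CJ4^{-J}.
$$

By the Fejér–Riesz theorem, $p_j$ is the squared frequency response of a real filter with taps $0,\dots,T_j$. Drive these filters by independent standard Gaussian white noises and add their outputs. The result is a Gaussian input $\mathbb X^{\mathsf G}$ with density $p$.

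A *node* of level $j$ is an interval $[bT_j,(b+1)T_j)$, $b\in\mathbb Z$. Under inclusion, the nodes form binary trees whose roots have length $T:=T_J$. The driving noise in one node produces a waveform on the *support* $[bT_j,(b+2)T_j)$. These waveforms are independent, and their sum is $\mathbb X^{\mathsf G}$. At level $j$ they have a common law $\mathcal N(0,\Sigma_j)$, where

$$
\operatorname{tr}\Sigma_j=T_j\int p_j\,d\lambda\le CJ2^{-j},\qquad (\Sigma_j)_{ii}\le C4^{-j}.
$$

### 5.2 The Tree Code

Choose $\sigma_j^2$ proportional to $2^{-j/2}$, with $2\sum_{j\ge0}\sigma_j^2=N_{\min}$. Define

$$
e_j=\operatorname{tr}\Sigma_j/\sigma_j^2\le CJ2^{-j/2},\qquad M_j=\lceil4e^{e_j}\rceil .
$$

Then

$$
\sum_{j=0}^J\log M_j\le CJ. \tag{3}
$$

Each node $v$ of level $j$ receives an independent *seed*, uniform on $\{1,\dots,M_j\}$. A *codebook* specifies a waveform $W_v\in\mathbb R^{2T_j}$ as a function of the position of $v$ in its tree and of the seeds on the path from the root to $v$, inclusive. All trees use the same codebook. The channel input is the sum of the waveforms, each placed on its support.

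For the analysis, let $O_v=W_v+\sigma_j\zeta_v$, where the $\zeta_v$ are independent standard Gaussian vectors. Let $P_O$ be the joint law of the $O_v$ in one tree. Let $Q$ be the product of the laws $\mathcal N(0,\Sigma_j+\sigma_j^2\mathrm I)$ over the same nodes.

**Lemma 5 (Soft covering on a tree).** There is a codebook with $\mathsf D_{\mathsf{KL}}(P_O\|Q)\le3$ in which every entry of every level-$j$ waveform has magnitude at most $C2^{-j}\sqrt J$.

### 5.3 Implementation

At each time, only the current and the previous node of each level contribute to the input. The parent of either one is the current or the previous node of the next level. It therefore suffices to store a clock modulo $T$ and two seeds per level. By (3) and Lemma 5,

$$
\#\text{states}=T\prod_{j=0}^J M_j^2\le e^{CJ},\qquad |X_t|\le C\sqrt J. \tag{4}
$$

The state is an irreducible Markov chain. Taking the clock phase to be uniform makes it stationary and ergodic. A final scalar factor, chosen in Section 7.1, enforces the power constraint.

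## 6 Concluding Remarks and Future Work

Under Assumption 1, the loss of a stationary generator is polynomial in its number of states and root-exponential in its affine dimension. No fixed network of the kind in Definition 2 removes it. These statements concern the true rate of the generated input, so any error of the DINE is a separate matter. They are consistent with the accuracy reported in [1], since the optimal gaps decay quickly.

We have not determined the exact exponent of $M$ in Theorem 1. For networks with unrestricted weights, a large distance remains between the lower bound of Theorem 3 and the upper bound inherited from Theorem 2. Vector channels and degenerate band edges are also left open.

## 7 Proofs

### 7.1 Proof of Theorem 1

**Step 1: An entropy bound.** Put $\gamma^2=N_{\min}\mathsf C_{\mathsf{FF}}/2$. Suppose that $V$ is a finite-valued function of $S_0$ with $\mathbb E\operatorname{Var}(\bar x_t(S_0)\mid V)\le\gamma^2$ for all $t\ge1$. We claim that

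$$
\Delta\ge e^{-C(1+\mathsf H(V))}. \tag{5}
$$

We may assume that $\Delta\le\mathsf C_{\mathsf{FF}}/4$. By subadditivity, $\mathsf h(Y^n)\ge n\mathsf h(\mathbb Y)$, while $\mathsf h(Z^n)/n$ converges to the noise entropy rate. Hence $\mathsf I(X^n;Y^n)\ge n\mathsf C_{\mathsf{FF}}/2$ for all $n\ge n_0$, where $n_0$ does not depend on the generator.

The Gaussian entropy bound and the inequality $\log\det(\mathrm I+\mathrm B)\le\operatorname{tr}\mathrm B$ for $\mathrm B\succeq0$ give

$$
\mathsf I(X^n;Y^n)\le\mathsf H(V)+\mathsf I(X^n;Y^n\mid V)\le \mathsf H(V)+\frac1{2N_{\min}}\sum_{t=1}^n\mathbb E\operatorname{Var}(X_t\mid V).
$$

By the law of total variance and Lemma 3, the sum is at most $n\gamma^2+e^{Cn}\Delta^c$. Therefore

$$
\frac{n\mathsf C_{\mathsf{FF}}}4\le\mathsf H(V)+\frac{e^{Cn}\Delta^c}{2N_{\min}} .
$$

Taking $n=n_0+\lceil4(\mathsf H(V)+1)/\mathsf C_{\mathsf{FF}}\rceil$ proves (5).

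**Step 2: Lower bounds.** For part 1, take $V=S_0$. For part 2, partition $[-1,1]^k$ into $\lceil2\Lambda/\gamma\rceil^k$ cubes of side at most $\gamma/\Lambda$, and let $V$ be the cube containing $S_0$. Each $\bar x_t$ varies by at most $\gamma$ within a cube, and $\mathsf H(V)\le Ck\log\Lambda$. In both cases (5) gives the claim.

**Step 3: Rate of the tree code.** Use the generator of Section 5. Every time lies in exactly two supports of each level. Thus the vectors $\sigma_j\zeta_v$ add up to white noise of variance $2\sum_{j\le J}\sigma_j^2\le N_{\min}$. We can therefore realize the output as

$$
Y=\sum_vO_v+Z',
$$

where $Z'$ is independent Gaussian noise with density $N-2\sum_{j\le J}\sigma_j^2$. If each tree has law $Q$ instead of $P_O$, this sum is the output $\mathbb Y^{\mathsf G}$ of $\mathbb X^{\mathsf G}$.

A window of length $n\ge T$ involves at most $n/T+3$ trees. Data processing for each clock phase, followed by convexity, gives

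$$
\mathsf D_{\mathsf{KL}}(Y^n\|Y^{\mathsf G,n})\le Cn/T .
$$

Talagrand's inequality [17] states that, for every probability measure $\rho$,

$$
\mathsf W_2^2(\rho,\mathcal N(0,\Sigma))\le2\|\Sigma\|_{\mathrm{op}}\,\mathsf D_{\mathsf{KL}}(\rho\|\mathcal N(0,\Sigma)). \tag{6}
$$

Since $p+N\le C$, the two output windows have a coupling with mean squared distance at most $Cn/T$. By Cauchy–Schwarz, for every symmetric matrix $\mathrm B$,

$$
\big|\mathbb E\langle Y^n,\mathrm BY^n\rangle-\mathbb E\langle Y^{\mathsf G,n},\mathrm BY^{\mathsf G,n}\rangle\big|\le C\|\mathrm B\|_{\mathrm{op}}\,n/\sqrt T .
$$

Taking $\mathrm B=\mathrm I$ and using Lemma 4 gives $\mathbb EX_0^2\le P+C2^{-J/2}$. Now take $\mathrm B=\mathrm T_n(p+N)^{-1}$, whose norm is at most $1/N_{\min}$. Then

$$
\begin{aligned}
\mathsf h(Y^n)&=\mathsf h(Y^{\mathsf G,n})-\mathsf D_{\mathsf{KL}}(Y^n\|Y^{\mathsf G,n})+\tfrac12\big(\mathbb E\langle Y^n,\mathrm BY^n\rangle-n\big)\\
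&\ge\mathsf h(Y^{\mathsf G,n})-Cn/\sqrt T .
\end{aligned}
$$

The rate of $\mathbb X^{\mathsf G}$ is $\frac12\int\log(1+p/N)\,d\lambda\ge\mathsf C_{\mathsf{FF}}-CJ4^{-J}$. So the rate of $\mathbb X$ is at least $\mathsf C_{\mathsf{FF}}-C2^{-J/2}$.

To meet the power constraint, multiply the input by a suitable $\kappa\in[1-C2^{-J/2},1]$. The vector $Z^n/\kappa$ is distributed as $Z^n$ plus independent noise, so

$$
\mathsf h(\kappa X^n+Z^n)=n\log\kappa+\mathsf h(X^n+Z^n/\kappa)\ge n\log\kappa+\mathsf h(Y^n).
$$

The scaled generator has $\Delta\le C2^{-J/2}$. By (4), taking $J=\lfloor c\log M\rfloor$ with $c$ small proves the upper bound in part 1.

**Step 4: Embedding the states.** Put $d=\lfloor\Lambda^{1/4}\rfloor$ and $J=\lfloor ck\log d\rfloor$, with $c$ small enough that there are at most $d^k$ states. Identify them with points of a grid in $[-1,1]^k$ of spacing $2/d$. By (4) and $k\le\Lambda$, the sensitivity is at most

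$$
Cd\sqrt J\le C\Lambda^{3/4}\sqrt{\log\Lambda}.
$$

For $\Lambda_0$ large, this is at most $\Lambda$, and the gap is at most $C2^{-J/2}\le\Lambda^{-ck}$. $\square$

### 7.2 Proof of Theorem 2

**Step 1: The spectrum is rational.** With $\tilde S_t=(S_t,1)\in\mathbb R^{k+1}$, write $\tilde S_t=\mathrm A(U_t)\tilde S_{t-1}$ and $X_t=b(U_t)^\top\tilde S_{t-1}$. By independence,

$$
\mathbb E[X_0X_t]=(\mathbb Eb)^\top(\mathbb E\mathrm A)^{t-1}\,\mathbb E[\tilde S_0X_0],\qquad t\ge1 .
$$

Hence $\mathbb EX_0^2+2\sum_{t\ge1}\mathbb E[X_0X_t]z^t$ is a real rational function of degree at most $k+1$. Its real part in the unit disk is the Poisson integral of $\mu$. By Fatou's theorem, the density $p$ in Lemma 1 agrees almost everywhere with a rational function of $\cos\theta$ of degree at most $k+1$.

If $p\equiv0$, then (2) gives $\Delta\ge c$, so assume otherwise. Also $p\not\equiv g$, because $g$ takes negative values. Put $R=p/g$ and $F=1-1/R$. Then $F$ is a nonzero rational function of degree at most $k':=k+1+\deg g$.

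**Step 2: Combining the band edges.** Define

$$
\tilde F(t)=\prod_{x:\ \varphi(x)=t}F(x),
$$

where the product runs over the $m$ complex roots. The product $\prod_{\varphi(x)=t}(x-a)$ is a constant multiple of $t-\varphi(a)$. So $\tilde F$ is rational, with at most $2k'$ linear factors in its numerator and denominator together.

For $\zeta\in\mathbb C$ and $t>0$, the ratio $|t-\zeta|/|t+\zeta|$ lies between $\big|t-|\zeta|\big|/(t+|\zeta|)$ and its reciprocal. This gives Newman's inequality

$$
\int_0^\infty\left|\log\Big|\frac{t-\zeta}{t+\zeta}\Big|\right|\frac{dt}t\le2\int_0^1\log\frac{1+t}{1-t}\,\frac{dt}t=\frac{\pi^2}2 .
$$

Summing over the linear factors,

$$
\int_0^\infty\left|\log\Big|\frac{\tilde F(t)}{\tilde F(-t)}\Big|\right|\frac{dt}t\le\pi^2k'. \tag{7}
$$

**Step 3: Lower bound.** There is a constant $t_0\in(0,1)$ such that, for $|t|\le t_0$, the roots $x_1(t),\dots,x_m(t)$ of $\varphi(x)=t$ are real and lie on disjoint branches in $(-1,1)$. On each branch, $g(x_i(t))/t\asymp1$ and $d\lambda\asymp dt$. For $0<t\le t_0$ set

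$$
\omega(t)=\min\Big\{1,\ \max_i\max\big(4|R(x_i(t))-1|^2,\ 2|R(x_i(-t))|\big)\Big\}.
$$

At $x_i(t)$ we have $(p+N)/q-1=g(R-1)/\nu$. At $x_i(-t)$ we have $g_-p=g^2|R|$. Since $\psi(u)\ge c\min\{(u-1)^2,1\}$, inequality (2) yields

$$
\Delta\ge c\int_0^{t_0}t^2\omega(t)\,dt .
$$

Where $\omega(t)<1$, we have $|F(x_i(t))|\le\omega(t)^{1/2}$ and $|F(x_i(-t))|^{-1}\le\omega(t)$ for every $i$. There, $|\tilde F(t)/\tilde F(-t)|\le\omega(t)^{3m/2}$. By (7),

$$
\int_0^{t_0}\log\frac1{\omega(t)}\,\frac{dt}t\le a:=\frac{2\pi^2k'}{3m}.
$$

Substitute $t=t_0e^{-u}$ and apply Jensen's inequality on $[0,L]$:

$$
\Delta\ge c\int_0^Le^{-3u}\omega(t_0e^{-u})\,du\ge cL\exp\Big(-\frac{3L}2-\frac aL\Big).
$$

For $L=\sqrt{2a/3}\asymp\sqrt k$, the exponent equals $-2\pi\sqrt{k'/m}$. Since $k'-k$ is constant, the lower bound follows.

**Step 4: Upper bound.** Ganelius' lemma [8] (see also [12, Lemma 1]) states the following. For every $\alpha>0$ there is $C_\alpha$ such that, for all large $n$, some $a_1,\dots,a_n>0$ satisfy

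$$
\max_{0\le t\le1}t^\alpha|B(t)|\le C_\alpha e^{-\pi\sqrt{\alpha n}},\qquad B(t):=\prod_{i=1}^n\frac{a_i-t}{a_i+t}.
$$

Take $\alpha=9/8$, $L=\pi\sqrt{8n/9}$ and $\delta=e^{-L}$. Then $B(t)^2\le C\min\{1,(\delta/t)^{9/4}\}$ on $[0,1]$. Also $B(-t)=1/B(t)$.

Define the even rational function

$$
E(t)=\sum_{j=0}^{\lceil L\rceil}\frac{e^{-7j/4}}{1+t^2/(\delta e^j)^2}.
$$

Splitting the sum at $e^j=|t|/\delta$ shows that $E(t)\asymp\max(1,|t|/\delta)^{-7/4}$ for $|t|\le1$.

Let $G(t)=c_0(t/\delta)E(t)/B(t)^2$, where $c_0>0$ is a small constant. Then $G\in[0,\infty]$ on $[0,1]$, and

$$
G(t)\ge c(t/\delta)^{3/2}\ \text{ on }[\delta,1],\qquad 0\le-G(t)\le\tfrac12\min\{1,(\delta/|t|)^3\}\ \text{ on }[-1,0].
$$

It follows that $r(t)=tG(t)/(1+G(t))$ is bounded and nonnegative on $[-1,1]$. Its degree is at most $2n+C\sqrt n$. For $t\ge0$ we have $t-r=t/(1+G)$, and for $t<0$ we have $r\le2|tG|\le|t|$. Hence

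$$
(r(t)-t_+)^2+t_-r(t)\le\frac{C\delta^3}{\max(\delta,|t|)},\qquad|t|\le1 .
$$

Put $p=w\cdot(r\circ\varphi)$. By (1),

$$
\mathcal L(p)\le CL\delta^3\le C\sqrt n\,e^{-2\pi\sqrt{2n}}.
$$

For large $k$, choose $n=\lfloor k/(2m)-C_1\sqrt k\rfloor$, with $C_1$ large enough that $\deg p\le k$. Then $\sqrt{2n}\ge\sqrt{k/m}-C$.

By Fejér–Riesz factorization, every positive multiple of $p$ is the density of a stable Gaussian ARMA process with both orders at most $k$. Such a process has a linear realization with a $k$-dimensional state. Part 2 of Lemma 1 now gives the upper bound. Bounded values of $k$ are absorbed in the constant. $\square$

### 7.3 Proof of Theorem 3

Put $n=k+1$, $r=nK$, $D=n+r$ and $\eta=e^{-A_0D^2}$, where $A_0$ is a large constant. The constants $c,C$ below do not depend on $A_0$. We assume that

$$
\Delta\le\exp(-\eta^{-3}) \tag{8}
$$

and derive a contradiction. This suffices because $D\le2k(K+1)$.

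**Step 1: The input is close to a thin set.** Write $X^n=G(S_0,U^n)$, and let $\tilde U^n$ be an independent copy of $U^n$. By Lemma 3 and (8), for large $A_0$,

$$
\mathbb E\|X^n-G(S_0,\tilde U^n)\|^2\le2e^{Cn}\Delta^c\le\eta^2 .
$$

Fix a value $u^n$ with $\mathbb E\|X^n-G(S_0,u^n)\|^2\le\eta^2$. Let $V=X^n+\eta W$, where $W$ is an independent standard Gaussian vector. Then

$$
\mathbb E\|V-G(S_0,u^n)\|^2\le2n\eta^2,\qquad \mathbb E\|G(S_0,u^n)\|^2\le Cn.
$$

By Markov's inequality, with probability at least $1/2$, the vector $V$ lies within $3\sqrt n\,\eta$ of

$$
\mathcal M:=G(\mathbb R^k,u^n)\cap[-R,R]^n,\qquad R=C\sqrt n .
$$

**Step 2: This neighborhood has small volume.** A *Pfaffian chain* of order $r$ and degree $\alpha\ge1$ on $\mathbb R^k$ is a list of analytic functions $f_1,\dots,f_r$ such that each first partial derivative of $f_j$ is a polynomial of degree at most $\alpha$ in $(s,f_1,\dots,f_j)$. Consider finitely many polynomials of degree at most $\beta\ge1$ in $(s,f_1,\dots,f_r)$. By Khovanskii's bound [15, Corollary 3.3], their common zero set has at most

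$$
2^{r^2+1}\big(2k(\alpha+\beta)\big)^{k+r}
$$

connected components.

The circuit for $G(\cdot,u^n)$ has at most $r$ nonlinear gates. Replace each ReLU by zero or the identity, and each step by zero or one. This gives at most $2^r$ analytic maps whose images cover $\mathcal M$. Fix one of them, $G'$.

Every wire of $G'$ is a polynomial of degree at most $2^r$ in $s$ and the outputs of earlier transcendental gates. The derivative of each transcendental activation is a polynomial of degree at most two in its value. By the chain rule, these outputs form a Pfaffian chain of degree at most $(r+1)(2^r+2)$. So the preimage under $G'$ of any affine subspace has at most $e^{CD^2}$ components.

We count cubes by Vitushkin's method (see [18]). Since $k<n$, the image of $G'$ is Lebesgue null. Choose a grid of mesh $\eta$ whose vertices avoid it. For each closed grid cube that meets both the image and $[-R,R]^n$, select a face $F$ of least dimension that meets the image. The cube itself counts as a face.

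Then $\dim F\ge1$, and the image misses the relative boundary of $F$. So $G'^{-1}(F)$ is nonempty, open and closed in the preimage of the affine hull of $F$. Distinct selected faces with the same hull have disjoint preimages. Each hull therefore contains at most $e^{CD^2}$ selected faces.

There are at most $2^n(2R/\eta+3)^{n-1}$ possible hulls, and each face belongs to at most $2^n$ cubes. Summing over the maps $G'$, we cover $\mathcal M$ by $e^{CD^2}\eta^{1-n}$ cubes of side $\eta$. The $3\sqrt n\,\eta$-neighborhood of $\mathcal M$ thus has volume at most $e^{CD^2}\eta$.

**Step 3: The density of $V$ is bounded.** Let $\Phi$ and $\Phi^\star$ be the characteristic functions of $X^n$ and $X^{\star n}$. By Lemma 2, the characteristic functions of the corresponding outputs differ at $\xi$ by at most $\|\xi\|\sqrt{Cn\Delta}$. Dividing by the characteristic function of $Z^n$ gives, for a constant $C_1\ge1$,

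$$
|\Phi(\xi)-\Phi^\star(\xi)|\le\min\big\{2,\sqrt{n\Delta}\,e^{C_1\|\xi\|^2}\big\}\le2(n\Delta)^{\eta^2/(8C_1)}e^{\eta^2\|\xi\|^2/4}.
$$

The second step uses $\min(a,b)\le a^{1-\tau}b^\tau$ with $\tau=\eta^2/(4C_1)$. By Fourier inversion, the densities of $V$ and $X^{\star n}+\eta W$ differ everywhere by at most $2\eta^{-n}(n\Delta)^{\eta^2/(8C_1)}$. By (8), this is at most $1$ when $A_0$ is large, uniformly in $k$ and $K$.

It remains to bound the Gaussian density. Choose an arc $\Gamma$ on which $g\ge c$. We have $\int_\Gamma\log|e^{i\theta}-\zeta|\,d\lambda\ge-C$ uniformly in $\zeta\in\mathbb C$. Factoring and applying Jensen's inequality shows that every monic polynomial $b$ of degree $j$ satisfies

$$
\int|b(e^{i\theta})|^2g_+\,d\lambda\ge ce^{-Cj}.
$$

The determinant of $\mathrm T_n(g_+)$ is the product of the minima of these integrals for $j=0,\dots,n-1$. It is therefore at least $e^{-Cn^2}$. So the density of $X^{\star n}$ is at most $e^{Cn^2}$, and convolution preserves this bound. The density of $V$ is at most $1+e^{Cn^2}$.

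Combining the three steps gives $\frac12\le(1+e^{Cn^2})e^{CD^2}\eta$. This is false for large $A_0$. $\square$

## 8 Proofs of Lemmas

### 8.1 Proof of Lemma 1

The Szegő–Kolmogorov prediction formula and the Gaussian entropy bound give $\mathsf h(\mathbb Y)\le\frac12\int\log(2\pi e(p+N))\,d\lambda$. Since $q-N=g_+$ and $g_+/q=g_+/\nu$,

$$
\int\frac Nq\,d\lambda=1-\frac P\nu. \tag{9}
$$

Consequently,

$$
2\Delta\ge-\int\log\frac{p+N}q\,d\lambda=\int\psi\Big(\frac{p+N}q\Big)d\lambda+\frac P\nu-\int\frac pq\,d\lambda .
$$

The measure $\mu$ has mass at most $P$ and dominates $p\,d\lambda$. Also $1/\nu-1/q=g_-/(\nu q)$. This proves (2). Equality holds for a centered Gaussian input with power $P$ and absolutely continuous spectrum.

For part 2, Cauchy–Schwarz gives $|\int p\,d\lambda-P|\le\mathcal L(p)^{1/2}$. The normalizing factor $\kappa$ thus satisfies $|\kappa-1|\le C\mathcal L(p)^{1/2}$, so $\mathcal L(\kappa p)\le C\mathcal L(p)$. Now use equality in (2), together with $\psi(u)\le(u-1)^2/u$ and $(\kappa p+N)/q\ge c$. $\square$

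### 8.2 Proof of Lemma 2

The matrix symbol $\begin{pmatrix}q&1\\1&1/q\end{pmatrix}$ is positive semidefinite. Taking a Schur complement of its Toeplitz matrix gives $\mathrm T_L(q)^{-1}\preceq\mathrm T_L(1/q)$. Thus

$$
\mathsf D_{\mathsf{KL}}(Y^L\|Y^{\star L})\le-\mathsf h(Y^L)+\tfrac12\log\det(2\pi\mathrm T_L(q))+\tfrac12\mathbb E\langle Y^L,\mathrm T_L(1/q)Y^L\rangle .
$$

By Fejér's theorem, the last expectation divided by $L$ converges to $\int q^{-1}d\mu+\int(N/q)\,d\lambda$. This limit is at most $1$, by (9) and $q\ge\nu$. Szegő's limit theorem now gives

$$
\limsup_{L\to\infty}\frac1L\,\mathsf D_{\mathsf{KL}}(Y^L\|Y^{\star L})\le\Delta .
$$

Take $L=\ell n$ and split an optimal coupling into $\ell$ blocks. By stationarity, $\ell\,\mathsf W_2^2(Y^n,Y^{\star n})\le\mathsf W_2^2(Y^L,Y^{\star L})$. Apply (6) and let $\ell\to\infty$. $\square$

### 8.3 Proof of Lemma 3

Fix an open arc $\Gamma$ on which $g\le-c$. By (2), $\mu(\Gamma)\le C\Delta$. As in [6], Runge's theorem provides a polynomial $b$ with $b(0)=1$ and $|b|\le1/2$ on the unit circle outside $\Gamma$. Choose $\rho\in(0,1)$ such that $|b|\ge2/3$ on $|z|\le\rho$.

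For an integer $\ell\ge0$, let $a(z)=\sum_ja_jz^j$ be the product of $b^\ell$ and the Taylor polynomial of $b^{-\ell}$ of degree $n-1$. Then $a(z)=1+O(z^n)$. By Cauchy's estimates,

$$
|a(z)|\le n\rho^{-n}\big(3|b(z)|/2\big)^\ell,\qquad|z|=1 .
$$

For $1\le t\le n$, the sum $\sum_ja_jX_{t-j}$ equals $X_t$ plus a function of $X_{-\infty}^0$. Given $S_0$, the variable $X_t$ is independent of $X_{-\infty}^0$. Hence

$$
\mathbb E\operatorname{Var}(X_t\mid S_0)\le\int|a|^2d\mu\le n^2\rho^{-2n}\big[(3/4)^{2\ell}P+C^{\ell+1}\Delta\big].
$$

If $0<\Delta<1$, take $\ell=\lfloor c'\log(1/\Delta)\rfloor$ with $c'$ small, and sum over $t$. If $\Delta=0$, let $\ell\to\infty$. If $\Delta\ge1$, the bound follows from the power constraint. $\square$

### 8.4 Proof of Lemma 4

Put $\eta=4^{-J}$. Apply Jackson's theorem to a ramp function. It gives a polynomial $b_j:[-1,1]\to[0,1]$ of degree at most $C2^j$, with $b_j\le1/4$ on $[-1,2^{-j-1}]$ and $b_j\ge3/4$ on $[2^{-j},1]$.

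We sharpen it by the standard majority construction. Let

$$
\chi_j(t)=\mathbb P\{\mathrm{Binomial}(12J,b_j(t))>6J\}.
$$

This is a polynomial of degree at most $CJ2^j$ with values in $[0,1]$ on $[-1,1]$. By Hoeffding's inequality, it is at most $\eta$ on the first interval and at least $1-\eta$ on the second.

Set $\chi_{-1}=0$ and $d_j=\chi_j-\chi_{j-1}$. Then $-\eta\le d_j\le1$ on $[-1,1]$, and $|d_j|\le\eta$ outside $[2^{-j-1},2^{-j+1}]$.

Since $g$ is analytic near $[-1,1]$, some polynomial $\tilde g$ of degree at most $CJ$ satisfies $|\tilde g-g|\le\eta$ on $[-1,1]$. Define

$$
p_j=\tilde g\cdot(d_j\circ\varphi)+C_0\eta .
$$

The functions $g$ and $\varphi$ have the same sign, so $p_j\ge0$ for a suitable constant $C_0$. The degree of $p_j$ is at most $CJ2^j$. By (1) and $|g|\le C|\varphi|$, its integral is at most $C4^{-j}$.

The sum telescopes to $p=\tilde g\cdot(\chi_J\circ\varphi)+(J+1)C_0\eta$. Therefore

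$$
|p-g_+|\le CJ\eta+C2^{-J}\,\mathbf 1\{0\le\varphi\le2^{-J}\}.
$$

This shows that $p\le C$, and (1) gives the last bound. $\square$

### 8.5 Proof of Lemma 5

Draw the codebook at random. For each node $v$ of level $j$ in one tree, and each tuple of seeds on its path, draw an independent waveform from $\mathcal N(0,\Sigma_j)$.

Fix $v$ and the seeds of its strict ancestors. Let $L_v$ be the density of the observations in the subtree of $v$ with respect to the corresponding marginal of $Q$. We show by induction on the level that

$$
\mathbb E\int L_v^2\,dQ\le2,
$$

where the expectation is over the codebook. Conditioning on the seed $i$ of $v$ gives

$$
L_v=\frac1{M_j}\sum_{i=1}^{M_j}\ell_{v,i}\,L_{v',i}\,L_{v'',i}.
$$

Here $\ell_{v,i}$ is the likelihood ratio of $O_v$, and $v',v''$ are the children of $v$. Their factors equal $1$ when $j=0$.

For fixed observations, the summands are i.i.d. over the codebook. The three factors of a summand are independent, have mean one, and involve disjoint observations. Diagonalizing $\Sigma_j$ and computing a Gaussian integral gives

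$$
\mathbb E\int\ell_{v,i}^2\,dQ=\det(\mathrm I+\Sigma_j/\sigma_j^2)\le e^{e_j}.
$$

By the induction hypothesis, $\mathbb E\int L_v^2\,dQ\le1+4e^{e_j}/M_j\le2$.

At the root, the expected $\chi^2$-divergence between $P_O$ and $Q$ is thus at most $1$. It dominates relative entropy, so $\mathsf D_{\mathsf{KL}}(P_O\|Q)\le3$ with probability at least $2/3$.

By (3), the codebook has at most $e^{CJ}$ scalar entries. Those of level $j$ are centered Gaussians of variance at most $C4^{-j}$. By a union bound, the stated magnitude bound also holds with probability at least $2/3$. Some codebook therefore has both properties. $\square$

## References

[1] D. Tsur, Z. Aharoni, Z. Goldfeld and H. Permuter. Neural estimation and optimization of directed information over continuous spaces. arXiv:2203.14743, 2022.

[2] D. Tsur, O. Sabag, N. Kashyap, H. Permuter and G. Kramer. Directed information: Estimation, optimization and applications in communications and causality. arXiv:2602.09711, 2026.

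[3] J. Chen and P. H. Siegel. Markov processes asymptotically achieve the capacity of finite-state intersymbol interference channels. *IEEE Trans. Inf. Theory*, 54(3), 2008.

[4] Y. Wu and S. Verdú. The impact of constellation cardinality on Gaussian channel capacity. *Proc. Allerton Conference*, 2010.

[5] O. Sabag, V. Kostina and B. Hassibi. Feedback capacity of MIMO Gaussian channels. *IEEE Trans. Inf. Theory*, 69, 2023.

[6] A. Borichev, M. Sodin and B. Weiss. Spectra of stationary processes on $\mathbb Z$. arXiv:1701.03407, 2017.

[7] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11, 1964.

[8] T. Ganelius. Rational approximation in the complex plane and on the line. *Ann. Acad. Sci. Fenn. Ser. A I Math.*, 2, 1976.

[9] N. S. Vyacheslavov. On the approximation of $x^\alpha$ by rational functions. *Math. USSR Izvestiya*, 16, 1981.

[10] Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

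[11] P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

[12] A. P. Jang and S. Haber. Numerical indefinite integration of functions with singularities. *Math. Comp.*, 70, 2001.

[13] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 21, 1975.

[14] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 59, 2013.

[15] A. Gabrielov and N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*. Kluwer, 2004.

[16] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.*, 54, 1997.

[17] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

[18] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer, 2004.
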